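# HOW MANY POWER ITERATIONS DOES THIN ICA NEED? THE ROLE OF THE PARITY OF THE CUMULANT ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The thin ICA algorithms of Cruces and Cichocki extract $P$ out of $N$ independent components from several cumulant slices of order $q$, replacing an eigenvector computation by $L$ power iterations. This paper asks how large $L$ must be for the extraction to succeed from almost every initialization. For real mixtures, exact cumulants and the iteration with symmetric projection, the answer depends on the parity of $q$. If $q$ is odd and the source cumulants are generic, any $L\ge1$ suffices for the thin QR algorithm. If $q$ is even, no finite $L$ suffices: open sets of mixtures have stable non-extracting cycles of any prescribed period, with the thin QR and, when $P<N$, with the thin SVD. For generic cumulants of any order, exact eigenvectors followed by one thin QR factorization succeed from almost every initialization.

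## 1. INTRODUCTION

Two families of cumulant methods are widely used in independent component analysis. Fixed point methods such as Fast-ICA [2] rely on one statistic and can extract a few components. Joint diagonalization methods such as JADE [3] and SOBI [4] pool many statistics and estimate all the components. Cruces and Cichocki [1] brought the two together in the thin ICA algorithms.

Each step of thin ICA calls for a dominant eigenvector, which is approximated by $L$ power iterations started at the current estimate. In [1] the value $L=1$ is recommended, the simulations use $L=2$, and a symmetric projection is added to improve convergence. The ascent argument given there does not cover this truncated and projected iteration. Later global analyses concern a single statistic, or contrasts which are additive over the sources [5–8]. For general joint contrasts they give convergence to stationary points, under convexity or after a shift [9–12].

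To our knowledge, it has not been asked which values of $L$ make thin ICA extract the sources. The purpose of this paper is to answer that question for the hierarchical algorithm with projection, in the exact real model. For generic mixtures, one power iteration is enough at odd orders. At even orders any finite number can fail, and the failure is caused by pairs of sources whose vectors of cumulants form an obtuse angle.

## 2. SIGNAL MODEL

The observations are $x(t)=As(t)+n(t)$. After prewhitening by $W$, a $P\times N$ matrix $U$ with orthonormal rows gives the outputs $y(t)=UWx(t)$. The global system is $G=UWA$. We fix an order $q\ge2$, a finite set $\Omega$ of time tuples $\tau=(t_1,\dots,t_q)$, with $t_1\ne t_2$ if $q=2$, and weights $w_\tau>0$. Throughout the paper we assume:

**A1** All signals are real. The $N$ sources are independent, with zero mean and unit variance. The noise is white, Gaussian and independent of them. The matrix $WA$ is orthogonal and the cumulants are exact.

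We call *signature* of the $j$th source the vector
$$c_j=\big(\sqrt{w_\tau}\,\mathrm{Cum}(s_j(t_1),\dots,s_j(t_q))\big)_{\tau\in\Omega},$$
and we write $C_{jl}=c_j^Tc_l$. Up to a common factor, which does not affect the algorithms, arbitrary vectors occur as signatures. For $q=2$ one can use autocorrelations of moving averages, and for $q\ge3$ zero-lag cumulants in different stationary segments.

Let $c_1,\dots,c_K$ be the nonzero signatures and $r$ the dimension of their span. The convergence theorem uses the following conditions, which hold for almost all $(c_1,\dots,c_K)$.

**A2** Any $r$ of the vectors $c_1,\dots,c_K$ are linearly independent.

**A3** No two of them are orthogonal.

**A4** If $q=2$, no vector $u$ satisfies $|u^Tc_j|=1$ for $r+1$ indices $j$.

## 3. EXTRACTION OF A SINGLE SOURCE

For $P=1$ we write $G$ as a unit column vector $g$ and define
$$B(g)=[\,g_1^{q-1}c_1,\dots,g_N^{q-1}c_N\,],\qquad M(g)=B(g)^TB(g).$$
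The contrast of [1] is then
$$\psi(g)=\Big\|\sum_j g_j^qc_j\Big\|^2=g^TM(g)g .$$
In these coordinates, iteration (10) of [1] with the projection (18b) reads
$$g'=\frac{M(g)^Lg}{\|M(g)^Lg\|}.\tag{1}$$
For $q=2$ the versions with and without projection coincide. By $L=\infty$ we mean that $g'$ is a dominant unit eigenvector of $M(g)$. This needs an eigenproblem of size $|\Omega|$ and no further cumulants.

We distinguish three favourable regimes:

**R1** $L$ is finite and $q$ is odd.

**R2** $L$ is finite, $q$ is even and $C_{jl}\ge0$ for all $j,l$.

**R3** $L=\infty$ and $q$ is arbitrary.

Put $V=\psi$ in R1 and R2, and $V(g)=\lambda_{\max}(M(g))$ in R3. A pair $(g,g')$ is called *stationary* if
$$g'=\Theta g,\qquad M(g)g'=V(g)g',\qquad V(g)>0,$$
where $\Theta$ is a diagonal matrix of signs, equal to $I$ when $L$ is finite. The following result, proved in Appendix A, needs no genericity.

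**Theorem 1** *In each of the regimes R1–R3, if $V(g)>0$ then $V(g')\ge V(g)$, with equality only when $(g,g')$ is stationary.*

Parity enters through the ratios $\theta_j=g_j'/g_j$. For finite $L$, the proof bounds the gain of a step by means of the sum $\sum_jg_j^2\theta_j^{q+1}$, where $\sum_jg_j^2\theta_j^2=1$. For odd $q$ this sum is at least one. For even $q$, the coordinates which change sign reduce it.

### 3.1. Failure of convergence at even orders

A *trap of period $m$* is a periodic orbit of (1), with all multipliers inside the unit circle, along which $(g_1^2,\dots,g_N^2)$ has least period $m$ and at least two nonzero entries. It attracts an open set of initializations, from which no source is extracted. The next theorem is proved in Appendix B.

**Theorem 2** *Let $q$ be even and $L$ finite.*

1. *Fix the directions of the nonzero signatures, and suppose that two of them form an angle in $(\pi/2,\pi)$. Then, for a nonempty open set of lengths $\|c_1\|,\dots,\|c_K\|$, there is a trap of period one.*
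2. *For every $m\ge1$, a nonempty open set of pairs of signatures in $\mathbb R^2$ has a trap of period $m$.*
3. *If $q=2$, there is $\kappa=\kappa(L)>0$ such that, for every large $N$ and a nonempty open set of $N$ signatures in $\mathbb R^2$, a uniformly random initialization leads to extraction with probability at most $e^{-\kappa N}$.*

These traps are not spurious maxima. Since $\nabla\psi=2qM(g)g$, a critical point with $\psi>0$ is fixed by (1). The two-source trap of period one instead alternates between the directions $(\zeta,1)$ and $(-\zeta,1)$. The contrast is constant along it, so a stopping rule which monitors $\psi$ would report convergence.

## 4. EXTRACTION OF SEVERAL SOURCES

Let $G_1,\dots,G_P$ be the rows of $G$, written as columns. For finite $L$, one step of Table 1 of [1], with projection, sets $X^{(0)}=G$, computes
$$X^{(l)}=\mathrm{orth}\big(M(G_1)X_1^{(l-1)},\dots,M(G_P)X_P^{(l-1)}\big),\qquad l=1,\dots,L,\tag{2}$$
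and returns $G'=X^{(L)}$.

### 4.1. Hierarchical extraction

Here orth is the thin QR, that is, Gram–Schmidt orthonormalization. For $L=\infty$ we take a dominant eigenvector $v_i$ of each $M(G_i)$ and set
$$G'=\mathrm{orth}(v_1,\dots,v_P).\tag{3}$$
When $P>1$ this is a modification of the algorithm of [1], rather than the limit of (2). It needs one more condition, which is shown in Appendix C to hold for almost all $(c_1,\dots,c_K)$.

**A5** If $L=\infty$, the dominant eigenvalue of $M(g)$ is simple for every stationary pair $(g,g')$.

**Theorem 3** *Assume A1–A5 and one of the regimes R1–R3, and let $1\le P\le K$. For almost every initial $G$, the hierarchical iteration is defined at all steps and its rows converge, up to sign, to $P$ distinct coordinate vectors among $e_1,\dots,e_K$. If $q\ge3$, the errors satisfy $\epsilon_{k+1}=O(\epsilon_k^{\,q-1})$.*

The proof is in Appendix C. The extracted sources depend on the initialization and need not be those with the largest signatures.

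The first row obeys (1) whatever the other rows do, so Theorem 2 applies to the hierarchical algorithm for every $P$. Together, the two theorems give an exact criterion.

**Corollary 1** *Let $q$ be even, $L$ finite and $1\le P\le K$. Fix signature directions satisfying A2 and A3, with $r\ge2$. The hierarchical algorithm succeeds from almost every initialization, for almost all signature lengths, if and only if no two directions form an obtuse angle.*

The criterion does not involve $L$. Further power iterations change the lengths for which traps occur, but never eliminate them.

### 4.2. Simultaneous extraction

Now orth is the polar factor given by the thin SVD. Appendix D shows that this does not remove the traps.

**Theorem 4** *Let $q$ be even, $L$ finite, $1\le P<N$ and $m\ge1$. For a nonempty open set of $N$ signatures in $\mathbb R^N$, the simultaneous iteration (2) has an attracting periodic orbit on which the first output mixes at least two sources, with squared gains of least period $m$.*

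## 5. AN EXAMPLE

Take $q=2$, $P=L=1$, unit weights and the lags $1,\dots,7$ used in [1]. Consider two first order autoregressive sources with poles $0.3$ and $-0.2$. Then
$$C_{11}\approx0.09890,\qquad C_{22}\approx0.04167,\qquad C_{12}\approx-0.05660 .$$
The power ratio $p=g_1^2/g_2^2$ obeys
$$p'=p\,\phi(p)^2,\qquad \phi(p)=-\frac{C_{11}p+C_{12}}{C_{12}p+C_{22}} .$$
On $(0,p_0)$, where $p_0=-C_{12}/C_{11}\approx0.572$, the function $\phi$ decreases from about $1.358$ to $0$. It equals one at $p_*\approx0.353$, a fixed point with multiplier near $-0.38$. There the sources contribute 26% and 74% of the output signal power.

The interval $(0,p_0)$ is invariant: $p'<0.56$ for $p\le0.3$, $p'<0.43$ for $0.3\le p\le p_*$, and $p'\le p$ beyond $p_*$. As $p'>p$ near zero, no orbit in this interval tends to a source. A uniformly random start therefore fails with probability at least $(2/\pi)\arctan\sqrt{p_0}>0.41$.

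## 6. DISCUSSION

The results relate to earlier work as follows.

- For $r=1$, iteration (1) is, up to sign, the tensor power method, which includes kurtosis-based Fast-ICA. Its global convergence is known [2, 5], also with QR steps [7, 8]. Belkin, Rademacher and Voss [6] proved almost sure convergence of the one-unit gradient iteration for additive contrasts $\sum_jf_j(g_j)$ with a hidden convexity. This covers (1) with $L=1$ and orthogonal signatures. Theorem 3 admits the cross terms $C_{jl}g_j^qg_l^q$. Theorem 2 shows that, at even orders, an arbitrarily small departure from orthogonality can destroy the convergence.

- For $L=1$, (1) is the symmetric power method applied to $\psi$. Convergence to stationary points is known under convexity [9] or after a shift [10], and likewise for polar iterations with several rows [11, 12]. Those results allow inexact data. In R2 the contrast is convex, so the ascent for $L=1$ follows from [9]. In R1 and R3 it need not be convex. Theorem 3 uses no shift, identifies the limit as a set of sources, and retains order $q-1$ for $q\ge3$.

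- Non-convergence of the power method is known for general tensors [9], and spurious solutions of Fast-ICA are known for non-cumulant nonlinearities [13]. The traps above arise from exact cumulants of independent sources.

- Exact slices can also be diagonalized through a random linear combination of them [14]. That approach does not optimize the joint contrast, and does not bear on the dynamics of (2).

## 7. CONCLUSIONS

For generic real mixtures and exact cumulants, hierarchical thin ICA with projection needs only one power iteration at odd orders. At even orders no fixed finite number is reliable, while the eigenvector step (3) is. We have not treated complex signals, estimation errors, or the iteration without projection for $q\ge3$. For the thin SVD with $P>1$ we have proved only the negative result.

## A. PROOF OF THEOREM 1

Write $B=B(g)$ and $M=M(g)$. In every regime $g'=B^Tu/\sigma$, with $u$ a unit vector and $\sigma=\|B^Tu\|>0$. Indeed, $u\propto BM^{L-1}g$ for finite $L$, and $u\propto Bg'$ for $L=\infty$. Thus
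$$\sigma g_j'=g_j^{q-1}\,u^Tc_j .\tag{4}$$
In particular, $g'$ vanishes off the support of $g$. On that support put $\theta_j=g'_j/g_j$, so that $\sum_jg_j^2\theta_j^2=1$ and $u^Tc_j=\sigma\theta_jg_j^{2-q}$. Substitution gives
$$\sqrt{\psi(g')}\ge u^TB(g')g'=\sigma\sum_jg_j^2\theta_j^{q+1},\tag{5}$$
$$\lambda_{\max}(M(g'))\ge\|B(g')^Tu\|^2=\sigma^2\sum_jg_j^2\theta_j^{2q}.\tag{6}$$
These relations use only (4), and not the particular choice of $u$.

In R3 we have $\sigma^2=V(g)$. By Jensen's inequality the sum in (6) is at least one, with equality only if every $\theta_j^2=1$. This proves that case.

For finite $L$, the ratios of consecutive terms of $\|g\|,\|Bg\|,\|Mg\|,\|BMg\|,\dots$ are nondecreasing by the Cauchy–Schwarz inequality. The first ratio is $\sqrt{\psi(g)}$ and the $2L$th is $\sigma$, so $\sigma^2\ge\psi(g)$. Equality forces $\|Mg\|=g^TMg$, and hence $Mg=\psi(g)g$ and $g'=g$.

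It remains to see that the sum in (5) is at least one. This follows from Jensen's inequality whenever $\theta_j^{q+1}=|\theta_j|^{q+1}$ for all $j$. In R1 the exponent is even. In R2, with $D=\mathrm{diag}(g)$, we have $M^Lg=D(D^{q-2}CD^q)^L\mathbf 1$. The matrix in parentheses has nonnegative entries, so $\theta_j\ge0$. ∎

## B. PROOF OF THEOREM 2

For even $q$, the update commutes with sign changes of the coordinates. It therefore suffices to find attracting cycles of the update followed by the sign change of $g_1$. By the implicit function theorem, cycles with multipliers inside the unit circle persist under small changes of the signatures.

Consider two sources with $\|c_1\|=\alpha$, $\|c_2\|=1$ and $c_1^Tc_2=-\rho\alpha$, where $0<\rho<1$. For $g\propto(\zeta,1)$ with $\zeta>0$, put $h=\alpha\zeta^{q-1}$. Then $M(g)^L$ is a positive multiple of
$$\begin{pmatrix}h^2&-\rho h\\-\rho h&1\end{pmatrix}^L=\begin{pmatrix}a&-b\\-b&d\end{pmatrix},$$
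where $a,b,d>0$ are polynomials in $h,\rho$ and $ad>b^2$. Including the sign change, the new ratio is
$$F(\zeta)=\Phi(\zeta,h)=\frac{b-a\zeta}{d-b\zeta}.$$

**Part 1.** Since $a+d>2b$, for each $h>0$ there is a unique $\zeta(h)\in(0,1)$ with
$$\zeta+1/\zeta=(a+d)/b.\tag{7}$$
This says that $b-a\zeta=\zeta(d-b\zeta)$, and $d-b\zeta\ne0$ because the matrix is invertible. Hence $\zeta(h)$ is a fixed point of $F$ when $\alpha=h/\zeta(h)^{q-1}$.

Differentiating $\Phi(\zeta(h),h)=\zeta(h)$ gives $\Phi_h=(1-\Phi_\zeta)\,d\zeta/dh$. The multiplier of the fixed point is therefore
$$\mu(h)=\Phi_\zeta+(q-1)(1-\Phi_\zeta)\frac h\zeta\frac{d\zeta}{dh},\qquad \Phi_\zeta=-\frac{ad-b^2}{(d-b\zeta)^2}<0 .$$
As $h\to0$, we have $\Phi_\zeta\to0$ and the analytic expansion $\zeta(h)=\rho h+O(h^3)$, so $\mu\to q-1>0$. Replacing $h$ by $1/h$ only rescales the matrix and exchanges $a$ and $d$, which leaves (7) unchanged. Thus $d\zeta/dh=0$ at $h=1$, and $\mu(1)<0$. Consequently $\mu(h)=0$ for some $h\in(0,1)$.

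If there are more sources, the plane of the first two is invariant. By (4), the transverse multipliers have modulus $0$ for $q\ge4$, and at most $\|c_j\|/\sigma$ for $q=2$. They lie inside the unit circle when the other signatures are short enough.

**Part 2.** Put $\zeta=\rho\eta$ and $\alpha=\beta\rho^{1-q}$, so that $h=\beta\eta^{q-1}$. As $\rho\to0$, the map $F(\rho\eta)/\rho$ converges in $C^1$ on compact sets to
$$f(\eta)=h+h^3+\dots+h^{2L-1}-\eta h^{2L}.$$
It suffices to find $\beta>0$ for which $f$ has a positive cycle of least period $m$ and multiplier zero. We use the classical argument for unimodal families [15].

By Descartes' rule, $f$ has exactly one positive zero $\eta_0$ and $f'$ has exactly one positive zero $\eta_c<\eta_0$. Both are simple, hence continuous in $\beta$. If $f(\eta)\ge\eta>0$, then
$$\eta\le\frac{h+h^3+\dots+h^{2L-1}}{1+h^{2L}}\le L\min(1,h),$$
which implies $\beta L^{q-1}\ge1$. So $f(\eta_c)<\eta_c$ for small $\beta$. As $\beta\to\infty$ we have $\eta_0\to0$, while the value of $f$ at $h=1$ tends to $L$. Hence there is a least $\beta_*$ with $f(\eta_c)=\eta_0$. For $\beta\le\beta_*$ the interval $[0,\eta_0]$ is invariant.

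Let $\Delta_m(\beta)=f^m(\eta_c)-\eta_c$, where $f^m$ is the $m$th iterate. At $\beta_*$ we have $\Delta_1>0$, and $\Delta_m<0$ for $m\ge2$. Let $\beta_1$ be the largest zero of $\Delta_1$ below $\beta_*$. Just above $\beta_1$,
$$\Delta_2=\Delta_1+O(\Delta_1^2)>0,$$
so $\Delta_2$ has a largest zero $\beta_2$ in $(\beta_1,\beta_*)$. For $m\ge2$ we have $\Delta_{m+1}(\beta_m)=\Delta_1(\beta_m)>0$, so $\Delta_{m+1}$ has a largest zero $\beta_{m+1}$ in $(\beta_m,\beta_*)$. At $\beta_m$ none of $\Delta_1,\dots,\Delta_{m-1}$ vanishes. The critical point $\eta_c$ thus has least period $m$.

**Part 3.** Take $c_1,c_2$ and the attracting fixed point $\zeta_*$ of Part 1. Choose a compact interval $\mathcal I\subset(0,\infty)$ around $\zeta_*$ which $F$ maps into its interior. Divide the sources into two groups whose sizes have ratio tending to $\zeta_*^2$, and give them the signatures $c_1$ and $c_2$ respectively.

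For $q=2$, the vector $u\propto(BB^T)^{L-1}Bg$ depends on $g$ only through $\sum_jg_j^2c_jc_j^T$ and $\sum_jg_j^2c_j$. By (4), the ratio $\zeta$ of the norms of the two blocks of $g$ is therefore updated by $|F|$. The compact set $\{g:\zeta\in\mathcal I\}$ is mapped into its interior, and this remains true for all nearby signatures. The set contains no coordinate vector. By Chernoff's bound for chi-square variables, its complement has probability at most $e^{-\kappa N}$ for large $N$. ∎

## C. PROOF OF THEOREM 3

Rows are considered up to sign, and $\mathbb R^S$ denotes the vectors supported on $S$. After one step all rows are supported on $\{1,\dots,K\}$. The case $K=1$ is immediate, so let $K\ge2$.

### C.1. Stationary pairs

Let $(g,\Theta g)$ be stationary, with support $S$ and $\lambda=V(g)$. Let $H\succeq0$ be the restriction of $M(g)/\lambda$ to $\mathbb R^S$. If $q=2$, (4) gives $|u^Tc_j|=\sigma$ on $S$. Then $|S|\le r$ by A4, and $H\succ0$ by A2.

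The derivative of $M$ along $\xi\in\mathbb R^S$ is $\dot M=(q-1)(\Xi M+M\Xi)$, where $\Xi=\mathrm{diag}(\xi_j/g_j)$ on $S$. Therefore
$$\dot M\,\Theta g=\lambda(q-1)(I+H)\Theta\xi.\tag{8}$$

*Finiteness.* The vector $x=\lambda^{-1/(2q-2)}g$ is a zero of the polynomial map $M(x)\Theta x-\Theta x$ on $\mathbb R^S$. By (8), the Jacobian there is $((q-2)I+qH)\Theta$, which is invertible. A polynomial system has finitely many isolated zeros, so there are finitely many stationary pairs.

*Genericity of A5.* Suppose that $\lambda$ has multiplicity $m\ge2$. The columns of $B(x)$ indexed by $S$ form a matrix with singular value one of multiplicity $m$. Such matrices have codimension $m(m+1)/2$, and $\Theta x$ lies in the corresponding $m$-dimensional singular subspace. The matrix and $x$ determine $(c_j)_{j\in S}$. These signatures thus lie in a semialgebraic set of codimension at least $m(m-1)/2\ge1$. There are finitely many choices of $S$, $\Theta$ and $m$.

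*Cycles.* The matrix $M(\Theta g)$ equals $M(g)$ for odd $q$ and $\Theta M(g)\Theta$ for even $q$. Using A5 when $L=\infty$, it follows that $\Theta g$ lies on a cycle of period at most two, made of stationary pairs with support $S$.

*Expansion.* Let $\xi\in\mathbb R^S$ be nonzero and orthogonal to $g$, and let $\xi'$ be its image under the derivative of the update. By (8),
$$\xi'=\Big[H^L+(q-1)(I+H)\sum_{l=0}^{L-1}H^l\Big]\xi\qquad(L<\infty),$$
$$(I-H)\xi'=(q-1)(I+H)\Theta\xi\qquad(L=\infty).$$
In the second case the derivative of the eigenvalue is $2\lambda(q-1)g^T\xi=0$, and $0\preceq H\preceq I$. In both cases
$$\|\xi'\|\ge(q-1)\|(I+H)\Theta\xi\|>\|\xi\|.\tag{9}$$

### C.2. Preimages of null sets are null

Let $\mathcal F_{i,N}$ be the connected manifold of $i$-tuples of orthogonal lines in $\mathbb R^N$. The first $i$ rows evolve autonomously, by a map $T$ from $\mathcal F_{i,N}$ to $\mathcal F_{i,K}$. We show that $T$ is defined and is a submersion outside a null set. This applies equally with $N=K$. It implies that almost every orbit is defined forever, and that preimages of null sets under all iterates are null.

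Since $T$ is triangular, by induction it suffices to consider the derivative of the new row $i$ with respect to the old row $i$. Let $\mathcal U=\mathcal F_{i,N}$ for finite $L$. For $L=\infty$, let $\mathcal U$ be the open set where the dominant eigenvalues of $M(G_1),\dots,M(G_i)$ are simple. We check below that it is connected and has full measure.

On $\mathcal U$, the Gram–Schmidt vectors with denominators cleared are locally analytic. So the points where $T$ is undefined, or where the above derivative has rank below $K-i$, form locally the zero set of an analytic function. By connectedness this set is either null or all of $\mathcal U$, and one good point suffices.

Take $G_l=e_l$ for $l<i$ and $G_i\propto e_i+\sum_{j>i}\zeta_je_j$. The earlier rows stay fixed, and (4) gives
$$\zeta_j'=\zeta_j^{q-1}\,\frac{u^Tc_j}{u^Tc_i},\qquad i<j\le K.$$
Here $u$ is analytic near $\zeta=0$, where it equals $c_i/\|c_i\|$. By A3 the fractions do not vanish there. The matrix $\partial\log|\zeta'_j|/\partial\log|\zeta_l|$, with $i<j,l\le K$, thus tends to $(q-1)I$ as $\zeta\to0$ with nonzero entries. This provides a good point.

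It remains to treat $\mathcal U$ for $L=\infty$. Its complement is closed and semialgebraic, so it is enough to show that the vectors $g$ with a multiple dominant eigenvalue have codimension at least two. Let $S$ be the support of $g$ within $\{1,\dots,K\}$. The case $S=\emptyset$ has codimension $K\ge2$. Otherwise, $\lambda>0$ is a multiple eigenvalue exactly when
$$Q(\omega)=\mathrm{diag}(\omega)-C_{SS},\qquad \omega_j=\lambda g_j^{2-2q},$$
has nullity at least two. As $(\omega,\lambda)$ determines $(g_j)_{j\in S}$ up to signs, we need only show that such $\omega$ have codimension at least three in $\mathbb R^S$.

Suppose not. They then contain a manifold $Y$ of codimension at most two on which the nullity is constant. After shrinking $Y$ and relabelling, choose smooth kernel vectors $v,w$ with constant supports, $v_1=w_2=1$ and $v_2=w_1=0$. For $\dot\omega$ tangent to $Y$,
$$Q\dot v=-\dot\omega\circ v,\qquad Q\dot w=-\dot\omega\circ w,\tag{10}$$
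where $\circ$ is the entrywise product. Taking inner products with $v$ and $w$ shows that $v\circ v$, $w\circ w$ and $v\circ w$ are normal to $Y$. The first two are independent, so they span the normal space. The third vanishes in coordinates 1 and 2, so it is zero. Thus $v$ and $w$ have disjoint supports.

Let $J$ be the support of $v$. Every $\dot\omega\in\mathbb R^J$ orthogonal to $v\circ v$ is then tangent to $Y$. By (10), the corresponding vectors $\dot v\in\mathbb R^J$ have images under $Q$ which fill a subspace of $\mathbb R^J$ of dimension $|J|-1$. Together with $v\in\ker Q$, these vectors $\dot v$ therefore span $\mathbb R^J$. Hence $Q\mathbb R^J\subseteq\mathbb R^J$. Since $1\in J$ and $2\notin J$, this gives $C_{12}=0$, contrary to A3.

### C.3. Each row approaches a cycle

Consider an orbit which is defined forever and whose first $i-1$ rows converge to the vectors $e_j$, $j\in E$. Their inner iterates have the same limits. So the projectors which Gram–Schmidt applies to row $i$ tend to the coordinate projector that deletes $E$.

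Denote row $i$ by $g^{(k)}$, and let $(g,g')$ be any limit point of the pairs $(g^{(k)},g^{(k+1)})$. Both vectors are supported on $\{1,\dots,K\}\setminus E$. We claim that
$$V(g')\ge V(g),\quad\text{with equality only if }(g,g')\text{ is stationary}.\tag{11}$$

If $V(g)>0$, passing to the limit shows that $g'$ is a single-source update of $g$, and Theorem 1 applies. In R2 and R3 this is always the case, because $V(g)\ge\max_jg_j^{2q}\|c_j\|^2$.

Suppose instead that $V(g)=0$ in R1. Then $\sum_jg_j^qc_j=0$. By A2 the support of $g$ has more than $r$ elements, so $B(g)$ has rank $r$. The last inner step makes $g^{(k+1)}$ proportional to the projection of $B(g^{(k)})^Tu_k$, for some unit $u_k$ in the span of the signatures. Along a subsequence $u_k\to u$, and $B(g)^Tu\ne0$. Hence (4) holds with $\sigma>0$, and (5) gives $V(g')\ge\sigma^2>0$. This proves (11).

The sequence $V(g^{(k)})$ must converge. Otherwise it would cross downwards, infinitely often, a level which is not one of the finitely many stationary values. A limit of these crossings would contradict (11).

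All limit pairs are therefore stationary, and there are finitely many. For large $k$, the limit point nearest to $g^{(k+1)}$ is then the update of the limit point nearest to $g^{(k)}$. So row $i$ converges to one of the cycles of C.1, with support $S$ disjoint from $E$.

### C.4. Mixing cycles attract only null sets

The first $i$ rows now tend to one of finitely many cycles of $T$ in $\mathcal F_{i,K}$, near which $T$ is analytic. The variations of row $i$ inside $\mathbb R^S$ form an invariant subspace for the derivative of $T^2$. If $|S|\ge2$, this subspace is nonzero, and (9) yields an eigenvalue of modulus greater than one.

We recall the standard cone argument (see [16], and [6] for a related use), which needs no invertibility. In a chart, split vectors as $\xi=\xi_++\xi_-$ according to the eigenvalues of modulus $>1$ and $\le1$, and use adapted norms. In a small neighbourhood, $T^2$ preserves the inequality $|\xi_+|\ge|\xi_-|$ for the difference of two points, and then increases $|\xi_+|$ by at least a fixed factor greater than one. Two distinct points whose orbits stay in the neighbourhood must thus have $|\xi_+|<|\xi_-|$. All such points lie on a Lipschitz graph of positive codimension, which is null.

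By C.2, the initializations which eventually reach this graph form a null set. Hence $|S|=1$ for almost every initialization, and induction on $i$ proves the convergence.

Finally, let $q\ge3$. If a row $g$ is within $\epsilon$ of $\pm e_j$, then $M(g)=\gamma e_je_j^T+O(\epsilon^{q-1})$, with $\gamma$ close to $\|c_j\|^2$. When this holds for all rows, with distinct $j$, both (2) and (3) return rows with error $O(\epsilon^{q-1})$. ∎

## D. PROOF OF THEOREM 4

Take $c_1,c_2$ from Theorem 2, Part 2, and let $c_3,\dots,c_N$ be orthonormal and orthogonal to them. Let $\Gamma$ be the circle on which $G_1\in\mathrm{span}(e_1,e_2)$ and $G_i=e_{i+1}$ for $2\le i\le P$. It is invariant, and on it (2) reduces to the two-source map.

At distance $\epsilon$ from $\Gamma$, up to errors $O(\epsilon^2)$, the matrix $M(G_1)$ is supported on the first two coordinates and $M(G_i)=e_{i+1}e_{i+1}^T$ for $i\ge2$. Each inner step thus orthonormalizes vectors which are within $O(\epsilon^2)$ of a nonzero vector of $\mathrm{span}(e_1,e_2)$ and of $e_3,\dots,e_{P+1}$. The polar factor is smooth there, so the result is within $O(\epsilon^2)$ of $\Gamma$.

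All multipliers transverse to $\Gamma$ are therefore zero, and the two-source trap is attracting for the full iteration. As in Appendix B, it persists for all nearby signatures. ∎
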